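# The Phase Transition of Semidefinite Relaxations for Discrete-Valued Vector Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector with $N$ i.i.d. entries from a finite alphabet is observed through $\Delta N$ i.i.d. Gaussian measurements. We determine how far semidefinite relaxation can improve sum-of-absolute-value (SOAV) optimization. We allow every relaxation whose feasible set is independent of the data, with the weight of the data term fixed as $N\to\infty$. A scalar variational formula gives a sharp threshold. Above it, a relaxation of polynomial size reconstructs the vector stably. Below it, for small noise and any fixed tolerance, every relaxation of size at most $\exp(cN/\log^2N)$ contains a false solution that fits the data within the tolerance at no extra cost. If the cost is not constant on the alphabet, every minimizer then has an error bounded away from zero. With the weights of soft thresholding discreteness-aware approximate message passing (DAMP), the threshold is strictly below that of soft thresholding DAMP. For all weights it is strictly above that of Bayes optimal DAMP, by a factor that is unbounded over alphabets. The converse rests on a dimension-free positivity inequality for matrix-valued polynomials of Gaussian variables.**

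***Index Terms*—discrete-valued vector reconstruction, sum-of-absolute-value optimization, semidefinite relaxation, approximate message passing, phase transition.**

## I. Introduction

Detection in overloaded multiuser and multi-antenna systems asks for a vector over a finite alphabet, given fewer linear equations than unknowns. Convex relaxation is the standard substitute for exhaustive search. Several linear programs have been analyzed [2]–[4], and for the uniform distribution on $L$ symbols the measurement ratio $(L-1)/L$ appears repeatedly.

Hayakawa and Hayashi [1] treated arbitrary distributions. From sum-of-absolute-value (SOAV) optimization [5] they derived soft thresholding discreteness-aware approximate message passing (DAMP), computed its phase transition, and optimized its weights. They also gave Bayes optimal DAMP, which performs at least as well in the large system limit. Their simulations favor convex optimization for small or correlated systems. This raises two questions. How few measurements can a tighter convex relaxation use, and can it catch up with Bayes optimal DAMP?

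The natural candidates are semidefinite relaxations [6], which have been applied to underdetermined binary problems in [7], [8]. A gap between convex methods and Bayes optimal message passing is known for least squares with a convex penalty [9], but that result does not cover lifted relaxations. For the related problem of finding a Boolean vector in a random subspace, lower bounds are known for the sum-of-squares hierarchy at low degree [10], [11] and at degree $N^{\delta}$ for a small $\delta$ [12]. Lower bounds for arbitrary semidefinite relaxations are known for worst-case constraint satisfaction [13], [14]. Sum-of-squares proofs are related to low-degree spectral methods in [15].

In this paper, we answer both questions for Gaussian measurements and all semidefinite relaxations with a data-independent feasible set. We find a threshold $\Delta^{\rm SDP}$ at which the size needed for stable reconstruction jumps from polynomial to at least $\exp(cN/\log^2N)$. For every alphabet and distribution, the best such threshold lies strictly between those of the two DAMP algorithms. Hence there is always a range of measurement ratios in which Bayes optimal DAMP succeeds while relaxations of nearly exponential size fail.

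The proofs borrow several ideas. The positive result uses conditioning of pseudo-expectations [16]. The converse uses planting in a random subspace [17], pseudo-calibration [18], the factorization approach of [13], and martingale message passing in the spirit of [19]. Its new ingredient is Theorem 4, which replaces the usual graph-matrix analysis of a pseudo-calibrated moment matrix by a general inequality.

Section II defines the relaxations, and Section III states the results. Sections IV and V treat the two sides of the threshold. Section VI concludes the paper.

We write $\langle u\rangle$ for the mean of the entries of a vector, and apply scalar functions entrywise. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For random objects, $\|\cdot\|_\gamma$ is the $L^\gamma$ norm. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change between lines.

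## II. Semidefinite Relaxation of SOAV Optimization

### A. SOAV Optimization and DAMP

Let $\mathcal R=\{r_1<\dots<r_L\}$ with $L\ge2$. The entries of $b\in\mathcal R^N$ are i.i.d. copies of $X$, where $\Pr(X=r_\ell)=p_\ell>0$. We observe
$$y=Ab+w .$$
Here $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries, $w\sim\mathcal N(0,\sigma_w^2I)$, and $A,b,w$ are independent. We let $M/N\to\Delta\in(0,1)$. Throughout, $Z$ is standard Gaussian and independent of $X$.

The SOAV optimization minimizes
$$\sum_{n=1}^NJ(x_n)+\frac\alpha2\|y-Ax\|^2 \tag{1}$$
with $J(r)=\sum_\ell q_\ell|r-r_\ell|$ and $q_\ell\ge0$. We allow any fixed cost $J:\mathcal R\to\mathbb R$.

The phase transition line of soft thresholding DAMP, defined by $D_{\min}=1$ in [1], is
$$\Delta^{\rm S}=\min_{-\infty=Q_1\le\dots\le Q_{L+1}=\infty}\ \sum_{\ell}p_\ell\,\mathrm E\,\mathrm{dist}\big(Z,[Q_\ell,Q_{\ell+1}]\big)^2 . \tag{2}$$
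The optimal $Q_2,\dots,Q_L$ are finite. The corresponding SOAV cost $J^{\rm opt}$ has slope $Q_\ell$ on $[r_{\ell-1},r_\ell]$.

For Bayes optimal DAMP, put
$$\Delta^{\rm B}=\sup_{\sigma>0}\ \sigma^{-2}\,\mathrm E\,\mathrm{Var}(X\mid X+\sigma Z). \tag{3}$$
Its state evolution [1, Sec. V] satisfies $\sigma_{t+1}^2\le\Delta^{\rm B}(\sigma_t^2/\Delta+\sigma_w^2)$. For $\Delta>\Delta^{\rm B}$, its mean-square-error (MSE) therefore falls geometrically to $O(\sigma_w^2)$.

### B. Semidefinite Relaxations

Let $\mathcal F_k$ be the span of the functions on $\mathcal R^N$ that depend on at most $k$ coordinates. A *level-$d$ pseudo-expectation* is a linear functional $\tilde{\mathrm E}$ on $\mathcal F_{2d}$ such that $\tilde{\mathrm E}1=1$ and $\tilde{\mathrm E}f^2\ge0$ for all $f\in\mathcal F_d$.

**Definition 1.** A *relaxation of size $R$* is a set $\mathcal K$ of level-1 pseudo-expectations with the following properties.

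1. It contains the evaluation at every $x\in\mathcal R^N$.
2. It is an affine image of an affine section of the cone of $R\times R$ positive semidefinite matrices.
3. It is chosen independently of $(A,b,w)$.

The relaxed version of (1) is
$$\min_{\tilde{\mathrm E}\in\mathcal K}\ \tilde{\mathrm E}\Big[\sum_nJ(x_n)+\frac\alpha2\|y-Ax\|^2\Big],\qquad \hat b=\tilde{\mathrm E}x. \tag{4}$$

Linear and second-order cone lifts are special cases. Requiring the level-1 constraints loses nothing, since adding them tightens a relaxation and increases its size by $O(N)$. Restricting the level-$d$ pseudo-expectations to $\mathcal F_2$ gives the Lasserre relaxation $\mathcal K_d$ [20], of size at most $(LN)^d$.

We measure the error, the excess cost, and the residual of $\tilde{\mathrm E}$ by
$$\rho=\frac1N\sum_n\tilde{\mathrm E}\,1\{x_n\ne b_n\},\qquad \kappa=\frac1N\sum_n\big(\tilde{\mathrm E}J(x_n)-J(b_n)\big),\qquad \beta=\Big(\frac1N\tilde{\mathrm E}\|A(x-b)\|^2\Big)^{1/2}.$$
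Both $|\kappa|$ and the MSE of $\hat b$ are at most $C\rho$.

## III. Asymptotic Analysis of Semidefinite Relaxations

### A. Phase Transition

A *profile* is a random probability distribution $\mu$ on $\mathcal R$, defined jointly with $(X,Z)$. We write $X+h$ for its mean and $v$ for its variance, and put
$$\mathrm{cost}(\mu)=\mathrm E\Big[\sum_r\mu(r)J(r)-J(X)\Big].$$
The threshold is
$$\Delta^{\rm SDP}(J)=\sup_{\mu}\ \min\left\{\frac{(\mathrm E[Zh])^2}{\mathrm Eh^2},\ \frac{(\mathrm E\sqrt v)^2}{\mathrm Ev}\right\}, \tag{5}$$
where the supremum is over profiles with $\mathrm{cost}(\mu)\le0$, $\mathrm Eh^2>0$ and $\mathrm Ev>0$.

The first ratio is the usual condition for the error of the mean to lie in $\ker A$. The second is the condition for a covariance matrix without dominant eigenvalues to be supported on $\ker A$.

**Theorem 1.** Let $\Delta>\Delta^{\rm SDP}(J)$. There are constants $d,C_1,C_2$ such that, w.h.p., every $\tilde{\mathrm E}\in\mathcal K_d$ satisfies
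$$\rho\le C_1(\kappa+C_2\beta). \tag{6}$$
Consequently, w.h.p., every minimizer of (4) over $\mathcal K_d$ has $\rho\le C(\alpha\sigma_w^2+1/\alpha)$. If $\sigma_w=0$ and the data term is replaced by the constraint $\tilde{\mathrm E}\|y-Ax\|^2=0$, then $\hat b=b$ w.h.p.

*Proof:* See Section IV. ∎

**Theorem 2.** Let $\Delta<\Delta^{\rm SDP}(J)$. There are $\rho_0,\sigma_0>0$ with the following property. For every fixed $\sigma_w\in[0,\sigma_0]$ and $\varepsilon>0$ there is $c>0$ such that any relaxation of size at most $\exp(cN/\log^2N)$ contains, w.h.p., a point with
$$\tilde{\mathrm E}\|y-Ax\|^2\le\varepsilon N,\qquad\rho\ge\rho_0,\qquad\kappa\le0. \tag{7}$$
If $J$ is not constant on $\mathcal R$, this point also has $\kappa\le-\rho_0$.

*Proof:* See Section V. ∎

The two theorems match. Above the threshold, (6) shows that the first and third conditions of (7) force $\rho\le C(\sqrt\varepsilon+\sigma_w)$ on $\mathcal K_d$.

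Below the threshold, fix any $\alpha$. If $J$ is not constant, take $\varepsilon=\rho_0/\alpha$. Every minimizer of (4) then has $\kappa\le-\rho_0/2$, so its error $\rho$ exceeds a positive constant independent of $\alpha$ and $\sigma_w$. For a SOAV cost, Jensen's inequality gives the same conclusion for the MSE of $\hat b$. If $J$ is constant, the false point is optimal up to $\alpha\varepsilon N/2$, with $\varepsilon$ arbitrarily small.

Theorem 2 includes all Lasserre levels up to $cN/\log^3N$. It does not cover $\alpha$ growing with $N$, post-processing of the relaxed solution, or data-dependent constraints. Semidefinite programs with such constraints can simulate message passing in related models [21].

### B. Comparison with DAMP

**Theorem 3.** For every alphabet and distribution,
$$\Delta^{\rm B}<\inf_J\Delta^{\rm SDP}(J)\le\Delta^{\rm SDP}(J^{\rm opt})<\Delta^{\rm S}.$$

*Proof:* See Appendix F. ∎

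### C. Examples of Asymptotic Analysis

**Example 1 (Uniformly distributed vector).** For the uniform distribution, $J^{\rm opt}$ is constant on $\mathcal R$ and $\Delta^{\rm S}=(L-1)/L$ [1]. By Theorems 1 and 3, a semidefinite program of polynomial size achieves noise-free perfect reconstruction strictly below this ratio.

For $L=2$, let $u\in[0,1]$ be the mass of the wrong symbol. Then (5) becomes
$$\sup_u\ \min\left\{\frac{(\mathrm E[Zu])^2}{\mathrm Eu^2},\ \frac{\big(\mathrm E\sqrt{u(1-u)}\big)^2}{\mathrm E[u(1-u)]}\right\}.$$
This number lies strictly between $\Delta^{\rm B}$, numerically about $0.48$ [22], and $1/2$.

**Example 2 (Unbounded gap).** Let $X$ be uniform on $\{2,4,\dots,2^L\}$. As $L\to\infty$,
$$\Delta^{\rm B}=O\big((\log L)^3/L\big),\qquad \inf_J\Delta^{\rm SDP}(J)\ge\tfrac12-o(1).$$

For the first bound, estimate $X$ by $0$ if $X+\sigma Z\le\sigma\log L$, and by the nearest symbol otherwise. The error never exceeds $\sigma(\log L+2|Z|)$. For $X<\sigma/L$ it is at most $\sigma/L$ unless $Z>\log L-1$. For $X>\sigma L$ it is zero unless $|Z|\ge L/4$. Only $O(\log L)$ symbols remain.

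For the second bound, let $\bar Z$ be $Z$ clipped to $[-L,L]$, let $s^2=\mathrm{Var}X$, and let $\lambda>0$ be small. Start from the point mass at $X$. If $X$ has a neighbor $r'$ in the direction of $Z$, move mass $\lambda|\bar Z|/|r'-X|$ to $r'$. Spread a further mass $\lambda'=\lambda L^{-1/4}/s$ uniformly over $\mathcal R$.

Opposite flows balance in expectation, so the cost is zero for every $J$. We have $\|h/\lambda-Z\|_2\to0$, so the first ratio tends to one. Also,
$$v\ge\lambda's^2,\qquad \mathrm Ev\le2\lambda's^2+\lambda(r_L-r_1)/L .$$
Since $s\ge(r_L-r_1)/\sqrt{2L}$, the second ratio is at least $1/2-o(1)$.

## IV. Reconstruction Above the Threshold

We use Gordon's inequality [23], in the form given in [24]. For a compact set $\mathcal T$ of unit vectors, a continuous $\psi$, and independent standard Gaussian vectors $g\in\mathbb R^N$ and $g'\in\mathbb R^M$,
$$\Pr\Big(\min_{u\in\mathcal T}\{\|Au\|+\psi(u)\}<a\Big)\le2\Pr\Big(\min_{u\in\mathcal T}\Big\{\frac{\|g'\|-g^{\rm T}u}{\sqrt M}+\psi(u)\Big\}\le a\Big). \tag{8}$$

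W.h.p., $\|A\|\le C$ and
$$\|A(x-b)\|\ge c\|x-b\|\quad\text{for all }x\in\mathcal R^N, \tag{9}$$
$$\|Au\|+N^{-1/2}\textstyle\sum_n|u_n|\ge c\quad\text{for all unit vectors }u. \tag{10}$$
Inequality (9) follows from $\Pr(\chi^2_M\le c^2M)\le(ec^2)^{M/2}$ and a union bound. For (10), apply (8) to the unit vectors with $\sum|u_n|\le c\sqrt N$, using $g^{\rm T}u\le\tau\sum|u_n|+\|(|g|-\tau)_+\|$ with a large $\tau$.

The next lemma makes (5) uniform over all scales of the error.

**Lemma 1.** If $\Delta>\Delta^{\rm SDP}(J)$, there is $\delta>0$ such that every profile with $\bar v=\mathrm Ev>0$, $\mathrm{cost}(\mu)\le\delta\bar v$ and $\mathrm E\sqrt v\ge(\sqrt\Delta-\delta)\sqrt{\bar v}$ satisfies
$$\mathrm E[Zh]<(\sqrt\Delta-\delta)\|h\|_2-\delta\bar v .$$

*Proof:* See Appendix A. ∎

**Lemma 2.** For each $\delta\in(0,1)$ there is $C_\delta$ such that, w.h.p., every $\Sigma\succeq0$ whose diagonal $v$ has $\langle v\rangle=1$ satisfies
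$$\langle\sqrt v\rangle\ge\sqrt\Delta-2\delta-N^{-1/2}\Big(\sqrt{\mathrm{tr}(A\Sigma A^{\rm T})}+C_\delta\sqrt{\|\Sigma\|}\Big).$$

*Proof:* See Appendix B. ∎

A level-1 pseudo-expectation has marginal distributions $\mu_n$, a mean $b+h$, and a covariance matrix $\Sigma\succeq0$ with diagonal $v$. With $0/0=0$, put
$$\bar v=\langle v\rangle\le C\rho,\qquad\Theta=\frac1{N^2}\sum_{n,n'}\frac{\Sigma_{nn'}^2}{v_n}.$$

**Lemma 3.** If $\Delta>\Delta^{\rm SDP}(J)$, there is $\varepsilon>0$ such that, w.h.p., every level-1 pseudo-expectation with $\rho>0$ has $\max\{\kappa,\beta,\Theta\}>\varepsilon\rho$.

*Proof:* Suppose all three quantities are at most $\varepsilon\rho$, with $\varepsilon$ small. Then
$$\|Ah\|^2+\mathrm{tr}(A\Sigma A^{\rm T})=N\beta^2\le N\varepsilon^2\rho^2 .$$

*The variance is comparable to the error.* Round $b+h$ to the nearest $x\in\mathcal R^N$, so that $\|x-b-h\|^2\le N\bar v$. By (9), $\langle h^2\rangle\le C(\bar v+\varepsilon^2\rho^2)$. Since $\rho\le C(\bar v+\langle h^2\rangle)$ and $\rho\le1$, we get $\rho\le C_0\bar v$ for a constant $C_0$.

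*No eigenvalue dominates.* Let $(\lambda,u)$ be a top eigenpair of $\Sigma$ with $\|u\|=1$. Then $\lambda\|Au\|^2\le C\varepsilon^2\,\mathrm{tr}\Sigma$. Also,
$$\Theta\ge\frac{\lambda^2}{N^2}\sum_n\frac{u_n^2}{v_n}\ge\frac{\lambda^2(\sum_n|u_n|)^2}{N^2\,\mathrm{tr}\Sigma}.$$
With (10), these two bounds give $\lambda\le C\sqrt\varepsilon\,\mathrm{tr}\Sigma$.

Take $\delta$ from Lemma 1 and apply Lemma 2 to $\Sigma/\bar v$ with parameter $\delta/8$. For small $\varepsilon$ we obtain
$$0<\rho\le C_0\bar v,\qquad\kappa\le\delta\bar v/2,\qquad\langle\sqrt v\rangle\ge(\sqrt\Delta-\delta/2)\sqrt{\bar v}. \tag{11}$$

*The mean cannot fit the data.* The set of marginal families $(\mu_n)$ satisfying (11) depends only on $b$. The empirical distribution of $(b_n,g_n)$ converges to the law of $(X,Z)$ in quadratic Wasserstein distance. So, w.h.p. over $(b,g)$, we can couple $(X,Z)$ with a random index $n$ such that $b_n=X$, each index has probability $(1+o(1))/N$, and $\mathrm E(Z-g_n)^2=o(1)$.

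Under this coupling, each family satisfying (11) becomes a profile of cost $\kappa+o(\rho)$. Lemma 1 gives, simultaneously for all these families,
$$g^{\rm T}h/N\le(\sqrt\Delta-\delta/2)\langle h^2\rangle^{1/2}-\delta\bar v/2 .$$
Since $\|g\|\le2\sqrt N$ w.h.p., this forces $\langle h^2\rangle^{1/2}\ge\delta\bar v/6$. Now condition on $b$ and apply (8) to the closure of the set of vectors $h/\|h\|$. It gives $\|Ah\|\ge\delta\|h\|/4$ for all of them, w.h.p. Hence $\beta\ge\delta^2\rho/(24C_0)$, a contradiction for small $\varepsilon$. ∎

*Proof of Theorem 1:* Since $\kappa\ge-C\rho$, Lemma 3 gives a constant $\Lambda$ such that every level-1 pseudo-expectation satisfies
$$\varepsilon\rho\le\kappa+\Lambda(\beta+\Theta). \tag{12}$$

Given $\tilde{\mathrm E}$ of level at least two, choose $n$ uniformly, draw $r\sim\mu_n$, and pass to
$$f\mapsto\tilde{\mathrm E}[f\,1\{x_n=r\}]/\mu_n(r).$$
This lowers the level by one and preserves the functional on $\mathcal F_2$ in expectation. Thus the expectations of $\rho$ and $\kappa$ are unchanged, and that of $\beta$ does not increase. The expected decrease of $\bar v$ is at least $\Theta$, because the conditional mean of $x_{n'}$ given $x_n$ has variance at least $\Sigma_{nn'}^2/v_n$.

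Start at level $d$ and repeat this step. The expected values of $\Theta$ over the first $d-1$ stages sum to at most $\bar v\le C\rho$. Averaging (12) over these stages gives
$$\varepsilon\rho\le\kappa+\Lambda\beta+\frac{C\Lambda\rho}{d-1},$$
which proves (6) for large $d$.

For a minimizer of (4), put $s^2=\tilde{\mathrm E}\|y-Ax\|^2/N$ and $\nu^2=\|w\|^2/N$. Comparison with $b$ gives $\kappa\le\alpha(\nu^2-s^2)/2$, and $\beta\le s+\nu$. Therefore $\kappa+C_2\beta\le\alpha\nu^2+C_2^2/\alpha$, where $\nu\le\sigma_w$ w.h.p. In the constrained noise-free case, $\beta=0$ and $\kappa\le0$, so $\rho=0$. ∎

## V. False Solutions Below the Threshold

### A. Positivity After Smoothing

On a Euclidean space with the standard Gaussian measure, let
$$T_tf(\zeta)=\mathrm E_\xi\, f\big(e^{-t/2}\zeta+\sqrt{1-e^{-t}}\,\xi\big),$$
where $\xi$ is standard Gaussian. Norms of matrix-valued functions are taken with the Frobenius norm pointwise.

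**Theorem 4.** For each $t\in(0,1]$ there are $c,C>0$ and $\gamma\in(2,\infty)$, depending only on $t$, with the following property. Let $D\ge C$. Let $Y$ be a polynomial with symmetric matrix values such that $\mathrm E[g^{\rm T}Yg]\ge0$ for every vector-valued polynomial $g$ of degree at most $D$. Then every measurable $f$ with $0\preceq f\preceq I$ satisfies
$$\mathrm E\,\mathrm{tr}(f\,T_tY)\ge-C\,e^{-cD/\log^2D}\,\|Y\|_\gamma\,(\mathrm E\,\mathrm{tr}f)^{1/2}.$$

*Proof:* See Appendix C. ∎

Neither the number of variables nor the matrix size enters the constants. As a consequence, a small relaxation cannot rule out a discrete vector near a random subspace.

**Lemma 4.** Fix $C_0$ and $\eta\in(0,1)$, and put $k=\lceil\eta N\rceil$. Let $\mu_n$ be distributions on $\mathcal R$. Let $z_n,\varphi_{1n},\varphi_{2n}$ be functions of $x_n$ that are bounded by $C_0$ and have mean zero under $\mu_n$, with $z_n$ of variance one. Put $\varphi_i=N^{-1}\sum_n\varphi_{in}$, and let $G\in\mathbb R^{N\times k}$ be standard Gaussian.

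There is $c=c(C_0,\eta)>0$ such that any relaxation of size at most $\exp(cN/\log^2N)$ contains, w.h.p. over $G$, a point with
$$\tilde{\mathrm E}\Big[\frac1N\Big\|z-\frac{GG^{\rm T}z}{N}\Big\|^2+\varphi_1^2+\varphi_2^2\Big]\le(2+12C_0^2)\sqrt\eta .$$
The probability tends to one uniformly over these choices.

*Proof:* See Appendix D. ∎

### B. Message Passing Construction

Let $U$ consist of a finite-valued label and an independent standard Gaussian vector. Let $u_n$ consist of labels whose frequencies converge to that law, together with i.i.d. Gaussian vectors. Let $w'\in\mathbb R^M$ have i.i.d. centered Gaussian entries with $\|w'\|^2/N\to\nu^2$. Assume that $(u_n)$, $w'$ and $A$ are independent.

Let $(W_q)$ be a Brownian motion independent of $U$. Let $f$ be Lipschitz in its continuous arguments, with
$$\mathrm Ef(U,W_1)^2+\nu^2=1,\qquad\mathrm E[W_1f(U,W_1)]=\sqrt\Delta. \tag{13}$$
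Put $q_0=0$ and
$$f_t(u,g)=\mathrm Ef(u,g+W_{1-q_t}),\qquad q_{t+1}=\nu^2+\mathrm Ef_t(U,W_{q_t})^2 .$$
Starting from $g^0=0$ and $a^{-1}=0$, iterate
$$x^t=f_t(u,g^t),\qquad a^t=w'-Ax^t+a^{t-1},\qquad g^{t+1}=\sqrt\Delta\,(x^t+A^{\rm T}a^t). \tag{14}$$

**Lemma 5.** The sequence $q_t$ is nondecreasing and at most one. For fixed $t\ge1$, the empirical law of $(u_n,g^t_n)$ converges to that of $(U,W_{q_t})$ in quadratic Wasserstein distance, and
$$\|w'-Ax^t\|^2/N\to q_{t+1}-q_t .$$
Both limits hold in probability.

*Proof:* See Appendix E. ∎

### C. Proof of Theorem 2

*1) Choice of a profile:* Take a profile admissible in (5) with both ratios above $\Delta$ and $\mathrm E[Zh]>0$. If $J$ is not constant, mix in a small point mass at a minimizer of $J$ to make the cost negative. Then mix in a smaller amount of the uniform distribution.

Represent the profile as a function of $X$, $Z$ and an auxiliary Gaussian variable. Approximate it in $L^2$ by a function that is Lipschitz in the Gaussian variables. The strict inequalities persist. For some $\rho_0>0$, all masses are now at least $2\rho_0$, and the cost is at most $-3\rho_0$ unless $J$ is constant.

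Put $\varsigma^2=\mathrm Eh^2+\Delta\sigma_w^2$. Choose $\sigma_0$ so that $\mathrm E[Zh]>\sqrt\Delta\,\varsigma$ whenever $\sigma_w\le\sigma_0$. Write $Z=\theta W_1+\sqrt{1-\theta^2}\,Z'$, with $\theta$ chosen so that $\mathrm E[W_1h]=\sqrt\Delta\,\varsigma$. Let $U$ consist of $X$, $Z'$ and the auxiliary variable. Then (13) holds with $f=h/\varsigma$ and $w'=w/\varsigma$.

*2) Construction of the marginals:* Let $\mathcal G=\sigma(U,W_{q_t})$ and $\mu^t=\mathrm E[\mu\mid\mathcal G]$. This profile has the same cost and mean $X+\varsigma f_t$. Its variance is
$$v^t=\mathrm E[v\mid\mathcal G]+v',\qquad v'=\mathrm{Var}(h\mid\mathcal G).$$
Gaussian integration by parts gives $\mathrm E[(W_1-W_{q_t})h]=(1-q_t)\sqrt\Delta\,\varsigma$. By the conditional Cauchy–Schwarz inequality,
$$(\mathrm E\sqrt{v'})^2\ge\Delta\varsigma^2(1-q_t)\ge\Delta\varsigma^2(1-q_{t+1})=\Delta\,\mathrm Ev' .$$
For nonnegative variables, $(\mathrm E\sqrt{a+a'})^2\ge(\mathrm E\sqrt a)^2+(\mathrm E\sqrt{a'})^2$. Together with Jensen's inequality, this gives
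$$(\mathrm E\sqrt{v^t})^2-\Delta\,\mathrm Ev^t\ge(\mathrm E\sqrt v)^2-\Delta\,\mathrm Ev>0 .$$

Fix a small $\varepsilon'>0$. Run (14) with labels $b_n$ for a large fixed number $t$ of steps, and evaluate $\mu^t$ at $(u_n,g_n^t)$. Quantize the resulting distributions with finitely many small cells whose boundaries have limiting probability zero. Move the $o(N)$ indices in cells of probability zero to another cell.

We obtain marginals $\mu_n$ that are constant on finitely many blocks $I_j$, each of positive limiting frequency. Their masses are at least $2\rho_0$. Since $q_{t+1}-q_t\to0$, Lemma 5 shows that their means $m$ and variances $v$ satisfy, w.h.p.,
$$\|y-Am\|\le\varepsilon'\sqrt N,\qquad\lim\,\big(\langle\sqrt v\rangle^2-\Delta\langle v\rangle\big)>0. \tag{15}$$
Their excess cost is at most $-2\rho_0$ unless $J$ is constant.

*3) A Gaussian subspace near the kernel:* Let $\mathcal H$ be generated by $(u_n)$, $w$, and the matrix-vector products used so far. Let $P_1$ and $P_2$ project orthogonally to the vectors multiplied by $A^{\rm T}$ and by $A$, respectively. Given $\mathcal H$, the matrix $P_1AP_2$ is distributed as $P_1A'P_2$ for an independent copy $A'$ [25]. Hence
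$$\tilde A=P_1AP_2+A'-P_1A'P_2$$
has the law of $A$ and is independent of $\mathcal H$. The matrix $A-\tilde A$ has bounded rank, so $\|A-\tilde A\|_F\le C$ w.h.p.

Condition on $\mathcal H$ and apply Lemma 5 again, now to $\tilde A$. Use $\nu=0$, the block labels, a fresh standard Gaussian vector $\xi$, and
$$f=\sqrt{v/\bar v}\,\big(\theta'W_1+\sqrt{1-\theta'^2}\,\xi\big),\qquad\bar v=\lim\langle v\rangle .$$
By (15), some $\theta'\in(0,1)$ satisfies (13). For this run, $1-q_t=\theta'^{2t}\to0$.

The iteration is linear in $\xi$. Thus $\sqrt{\bar v}\,x^t=B\xi$, where $B$ is a fixed polynomial in $\tilde A^{\rm T}\tilde A$ and $V=\mathrm{diag}(\sqrt v)$. In particular, $\|B\|\le C_t$ w.h.p. Denote the rows in block $I_j$ by a subscript $j$, and the variance on that block by $v_{(j)}$. Lemma 5 and concentration of Gaussian quadratic forms give
$$\|B_j\|_F^2/|I_j|\to v_{(j)}q_{t+1},\qquad\|AB\|_F^2/N\to\bar v\,(q_{t+1}-q_t). \tag{16}$$

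Let $\Gamma,\Gamma'\in\mathbb R^{N\times k}$ be fresh standard Gaussian matrices, where $k=\lceil\eta N\rceil$ and $\eta$ is below all block frequencies. Put $H=B\Gamma$. A block-diagonal orthogonal matrix $O$ commutes with $V$. Replacing $(\tilde A,\Gamma)$ by $(\tilde AO^{\rm T},O\Gamma)$ therefore replaces $H$ by $OH$.

Consequently $H_j=O_j(H_j^{\rm T}H_j)^{1/2}$ with orthonormal frames $O_j$ that are independent and uniform given $\mathcal H$. If $H_j$ is rank deficient, we choose its polar factor uniformly. Define
$$G_j=O_j(\Gamma_j'^{\rm T}\Gamma_j')^{1/2}.$$
Then $G$ is standard Gaussian and independent of $\mathcal H$.

For a matrix $B'$ independent of $\Gamma$, Gaussian concentration and a net give
$$\big|\,\|B'\Gamma u\|-\|B'\|_F\big|\le C\|B'\|\sqrt k$$
for all unit $u$, w.h.p. Apply this to $B_j$ and $AB$, and likewise to the blocks of $\Gamma'$. By (16), choosing first $t$ large and then $\eta$ small makes $\|AH\|/\sqrt N$ and $\|H-VG\|/\sqrt N$ arbitrarily small. Hence, w.h.p.,
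$$\|AVG\|\le\varepsilon'\sqrt N. \tag{17}$$

*4) The false solution:* Conditionally on $\mathcal H$, apply Lemma 4 with $z=V^{-1}(x-m)$. Take for $\varphi_{1n}$ and $\varphi_{2n}$ the centered versions of $J(x_n)$ and $1\{x_n\ne b_n\}$. Their bound $C_0$ depends only on $\rho_0$, $J$ and $\mathcal R$. We have
$$y-Ax=(y-Am)-AVG\,\frac{G^{\rm T}z}{N}-AV\Big(z-\frac{GG^{\rm T}z}{N}\Big).$$
Inequalities between quadratic forms are preserved by $\tilde{\mathrm E}$. So (15), (17) and Lemma 4 give
$$\tilde{\mathrm E}\|y-Ax\|^2\le C(\varepsilon'^2+\sqrt\eta)N .$$
Moreover $|\tilde{\mathrm E}\varphi_i|\le C\eta^{1/4}$, so $\kappa$ and $\rho$ are within $C\eta^{1/4}$ of their values under $(\mu_n)$. Small $\varepsilon'$ and $\eta$ give all assertions of Theorem 2. ∎

## VI. Conclusion

We have determined the measurement ratio at which data-independent semidefinite relaxations of the SOAV optimization begin to reconstruct a discrete-valued vector stably from Gaussian measurements. Polynomial size suffices above the threshold, and size $\exp(cN/\log^2N)$ does not suffice below it. Lifting always improves on the phase transition of soft thresholding DAMP, but never reaches that of Bayes optimal DAMP.

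It remains open to remove the factor $\log^2N$, to extend the converse to exact equality constraints, and to find the level needed at a given distance from the threshold.

## Appendix A: Proof of Lemma 1

Suppose counterexamples exist for arbitrarily small $\delta$. Fix a small $\theta>0$ and let $\Omega=\{v\ge\theta^2\bar v\}$. By the Cauchy–Schwarz inequality, $\Pr(\Omega)\ge(\sqrt\Delta-\delta-\theta)^2$.

Let $Z'$ be a fresh standard Gaussian variable, and put $\bar Z=Z'1\{|Z'|\le1/\theta\}$. Define
$$\mu'(r)=\mu(r)\big(1+\tau(r-X-h)\big),\qquad\tau=\theta^4\bar v\,\bar Z\,1_\Omega/v .$$
Since $|\tau|\le\theta$, this is a profile. It has the same cost, its variance is $(1+O(\theta))v$, and
$$h'=h+\theta^4\bar v\,\bar Z\,1_\Omega .$$

Put $\pi=\Pr(\Omega)\,\mathrm E\bar Z^2$, $a=\|h\|_2$ and $a'=\theta^4\bar v\sqrt\pi$. Then $\|h'\|_2^2=a^2+a'^2$. The variable $Z''=(aZ+a'Z')/\|h'\|_2$ is standard Gaussian and independent of $X$, and
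$$\mathrm E[Z''h']\ge\min\{\sqrt\Delta-\delta,\sqrt\pi\}\,\|h'\|_2-\delta\bar v .$$

If $J$ is not constant, mix $\mu'$ with a point mass at a minimizer of $J$, using the weight $\delta\bar v/(\mathrm EJ(X)-\min J)$. The cost becomes nonpositive, while the mean and variance change pointwise by $O(\delta\bar v)$.

Recall that $\|h'\|_2\ge\theta^4\bar v\sqrt\pi$. Let $\delta\to0$ and then $\theta\to0$. We obtain admissible profiles whose two ratios, computed with $Z''$, are at least $\Delta-o(1)$. This contradicts $\Delta>\Delta^{\rm SDP}(J)$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal S$ be the set of $s\in\{\delta,2\delta,\dots\}^N$ with $\langle s^2\rangle\le4$. Such vectors have $\sum s_n/\delta\le2N/\delta$, so $|\mathcal S|\le2^{2N/\delta}$.

Fix $s\in\mathcal S$. We have $g^{\rm T}u\le(\sum s_ng_n^2)^{1/2}(\sum u_n^2/s_n)^{1/2}$, and $\sum s_ng_n^2$ has variance at most $8N$. By (8), for large $N$ and uniformly in $s$, the event
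$$\|Au\|+\Big(\frac{\langle s\rangle}{\Delta}\sum_n\frac{u_n^2}{s_n}\Big)^{1/2}\ge(1-\delta)\|u\|\quad\text{for all }u \tag{18}$$
has probability at least $1/2$.

By Gaussian isoperimetry, the Frobenius distance from $A$ to this event exceeds $a$ with probability at most $e^{-Ma^2/2}$. Take a union bound over $\mathcal S$. W.h.p., for every $s\in\mathcal S$, some $A_s$ with $\|A-A_s\|_F\le C_\delta$ satisfies (18).

Given $\Sigma$, choose $s\in\mathcal S$ with $\sqrt{v_n}<s_n\le\sqrt{v_n}+\delta$. Apply (18) for $A_s$ to $u\sim\mathcal N(0,\Sigma)$ and take $L^2$ norms:
$$(1-\delta)\sqrt N\le\|A_s\Sigma^{1/2}\|_F+\sqrt{N/\Delta}\,\langle s\rangle .$$
Finally, $\|A_s\Sigma^{1/2}\|_F\le\sqrt{\mathrm{tr}(A\Sigma A^{\rm T})}+C_\delta\sqrt{\|\Sigma\|}$ and $\langle s\rangle\le\langle\sqrt v\rangle+\delta$. ∎

## Appendix C: Proof of Theorem 4

We use two standard facts.

- Hypercontractivity [26] gives $\|F\|_\gamma\le(\gamma-1)^{j/2}\|F\|_2$ for $\gamma\ge2$ and Hilbert-valued polynomials $F$ of degree $j$.
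- By the Chernoff bound, a binomial variable with mean $a$ is at least $a'\ge a$, or at most $a'\le a$, with probability at most $e^{-(\sqrt a-\sqrt{a'})^2}$.

Write $|f|=\mathrm E\,\mathrm{tr}f$. Let $\phi(s)$ be the least nonnegative number such that
$$\mathrm E\,\mathrm{tr}(f\,T_sY)\ge-\phi(s)|f|^{1/2}\quad\text{whenever }0\preceq f\preceq I .$$
Then $\phi(s)\le\|Y\|_2$. It suffices to test functions whose values are orthogonal projections. Indeed, $f=\int_0^11\{f>a\}\,da$ by the spectral theorem, and the square root is concave. We derive a recursion for $\phi$.

### A. Splitting by Hermite Degree

Put $\theta=t/20$. Let $m$ be the largest integer with $64m^22^m\le\theta D$, and put $K=2^m$. Then $K\ge cD/\log^2D$. For $0\le i\le m$, define
$$\pi_i=2^i\theta/K,\qquad e^{-s_i}=1-(\pi_0+\dots+\pi_i).$$
Note that $s_i\le4\pi_i\le4\theta$.

Let $f$ be projection-valued. With independent standard Gaussian vectors $\xi_0,\dots,\xi_m,\zeta$, put
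$$F=f\Big(\sum_{i=0}^m\sqrt{\pi_i}\,\xi_i+e^{-s_m/2}\zeta\Big).$$
Expand $F$ in Hermite polynomials, and let $j_i$ denote the degree in $\xi_i$. A term *passes test $i$* if $j_i\le16i^22^i$. Let $F_i$ collect the terms whose first failed test is $i$, and let $F_*$ collect the terms that pass all tests.

The function $F_i$ depends only on $\xi_0,\dots,\xi_i$ and on the standard Gaussian vector
$$\zeta_i=e^{s_i/2}\Big(\sum_{l>i}\sqrt{\pi_l}\,\xi_l+e^{-s_m/2}\zeta\Big).$$
Put $f_i(\zeta_i)=\mathrm E[F_iF_i^{\rm T}\mid\zeta_i]$. Bessel's inequality gives $0\preceq f_i\preceq T_{s_i}f\preceq I$. Since $ff^{\rm T}=f$, orthogonality in the variables $\xi_i$ gives
$$T_{s_m}f=\sum_{i=0}^mT_{s_m-s_i}f_i+\mathrm E[F_*F_*^{\rm T}\mid\zeta]. \tag{19}$$

### B. Bounds on the Pieces

Test $0$ requires $j_0=0$. Therefore
$$f_0=T_{s_0}f-(T_{s_0}f)^2\preceq I/4,\qquad|f_0|\le|f| .$$
Applying the definition of $\phi$ to $4f_0$ gives
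$$\mathrm E\,\mathrm{tr}(f_0T_sY)\ge-\tfrac12\phi(s)|f|^{1/2}. \tag{20}$$

Next consider the Hermite component of $f$ of degree $n$. By the Hermite addition formula, its squared norm is divided among the multidegrees of $F$ according to the multinomial law with $n$ trials and probabilities $\pi_0,\dots,\pi_m,e^{-s_m}$. In particular, $j_i$ is binomial with mean $16a^22^i$, where $a=\sqrt{n\pi_0}/4$.

Let $i\ge1$. If $a\le i-1/2$, test $i$ fails with probability at most $e^{-4\cdot2^i}$. Otherwise, test $i-1$ is passed with probability at most $e^{-2\cdot2^i}$. Summing over $n$,
$$|f_i|^{1/2}\le e^{-2^i}|f|^{1/2}. \tag{21}$$

If $n>D$, then $\sqrt{n\theta}\ge8m\sqrt K$, so test $m$ is passed with probability at most $e^{-n\theta/4}$. Hence the part of $F_*$ of degree $j>D$ in $\zeta$ has $L^2$ norm at most $e^{-j\theta/8}|f|^{1/2}$.

Write $F_*=F_{\rm lo}+F_{\rm hi}$, splitting at degree $D$ in $\zeta$. Regard both parts as functions of $\zeta$ with values in $L^2(\xi_0,\dots,\xi_m)$. Put $\gamma'=1+e^{\theta/8}$, and define $\gamma$ by $1/\gamma+1/\gamma'=1/2$. Hypercontractivity gives
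$$\|F_{\rm hi}\|_{\gamma'}\le\sum_{j>D}e^{-j\theta/16}|f|^{1/2}\le Ce^{-K}|f|^{1/2}.$$

The polynomial $T_sY$ satisfies the same hypothesis as $Y$, because $T_s(gg^{\rm T})$ is an average of products of the same form and degree. So $\mathrm E\,\mathrm{tr}(F_{\rm lo}F_{\rm lo}^{\rm T}T_sY)\ge0$. We also have
$$F_*F_*^{\rm T}-F_{\rm lo}F_{\rm lo}^{\rm T}=F_{\rm hi}F_*^{\rm T}+F_{\rm lo}F_{\rm hi}^{\rm T}.$$
Hölder's inequality now gives
$$\mathrm E\,\mathrm{tr}(F_*F_*^{\rm T}T_sY)\ge-Ce^{-K}\|Y\|_\gamma|f|^{1/2}. \tag{22}$$

### C. The Recursion

For $s\ge4\theta$, pair (19) with $T_{s-s_m}Y$ and use (20)–(22):
$$\phi(s)\le\sum_{i=0}^m\epsilon_i\,\phi(s-s_i)+Ce^{-K}\|Y\|_\gamma,\qquad\epsilon_0=\tfrac12,\quad\epsilon_i=e^{-2^i}\ (i\ge1).$$
Put $\lambda=K/(16\theta)$, so that $\lambda s_i\le2^i/4$. Then
$$\sum_i\epsilon_i<\tfrac23,\qquad\sum_i\epsilon_ie^{\lambda s_i}\le\tfrac12e^{1/4}+\sum_{i\ge1}e^{-3\cdot2^i/4}<1 .$$
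Start from $\phi\le\|Y\|_\gamma$ on $[0,4\theta]$. Induction in steps of length $s_0$ gives
$$\phi(s)\le\big(e^{-\lambda(s-4\theta)}+3Ce^{-K}\big)\|Y\|_\gamma .$$
At $s=t=20\theta$, the first exponential equals $e^{-K}$. ∎

## Appendix D: Proof of Lemma 4

### A. Factorization

We use the standard rescaled factorization of a relaxation (see [13], [27]). Choose a positive semidefinite lift $S_x$ of each evaluation. Append a diagonal entry $1$, and restrict to the range of $\sum_xS_x$.

Change basis so that the matrix of largest determinant in the convex hull of the $S_x$ is $I$. First-order optimality gives $\|S_x\|_F\le\mathrm{tr}S_x\le R+1$.

The affine hull of the $S_x$ contains $I$, so strong duality holds on it. Hence every $F\in\mathcal F_2$ with $\tilde{\mathrm E}F\ge0$ on $\mathcal K$ can be written as
$$F(x)=\mathrm{tr}(QS_x),\qquad Q\succeq0,\qquad\mathrm{tr}\,Q\le\max_xF(x). \tag{23}$$
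The last bound holds because $I$ is a convex combination of the $S_x$.

### B. A Planted Distribution

Draw $x\sim\prod\mu_n$ and a uniform unit vector $u\in\mathbb R^k$. Draw $G$ from the Gaussian law conditioned on $Gu=z(x)$. Let $\Lambda_x$ be the polynomial of degree at most $2D$ such that, for all polynomials $P$ of degree at most $2D$,
$$\mathrm E_G[\Lambda_x(G)P(G)]=\mathrm E_{\rm planted}[P(G)\mid x].$$
On the left, $G$ is standard Gaussian.

We claim that for each fixed $\gamma\ge2$ there is $c_1>0$ such that, with $D=\lfloor c_1N\rfloor$, every matrix-valued $\psi$ satisfies
$$\|\mathrm E_x[\psi(x)\Lambda_x]\|_\gamma\le2\max_x\|\psi(x)\|_F. \tag{24}$$
The calculation follows the usual one for planted vectors [28]. Normalize the maximum to one, and let $H_\omega$ be the orthonormal Hermite basis on $\mathbb R^N$.

Given $(x,u)$, the degree-$j$ part of the planted functional is represented by $\sum_{|\omega|=j}H_\omega(z)H_\omega(Gu)$. Thus the degree-$j$ part of $\mathrm E_x[\psi\Lambda_x]$ has squared $L^2$ norm
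$$\mathrm E(u^{\rm T}u')^j\sum_{|\omega|=j}\|\mathrm E_x[\psi H_\omega(z)]\|_F^2\le(j/k)^{j/2}\,\sup_P\mathrm E_xP(z)^2 . \tag{25}$$
Here $u'$ is an independent copy of $u$, and $P$ ranges over polynomials of degree $j$ with unit Gaussian norm.

Hypercontractivity gives $\|P^2\|_2\le3^j$. Hence
$$\mathrm E_xP(z)^2\le3^j\Big(\sum_{|\omega|\le2j}(\mathrm E_xH_\omega(z))^2\Big)^{1/2}.$$
Each $z_n$ matches the first two Gaussian moments. Normalized Hermite polynomials are uniformly bounded on bounded intervals. For $0<a\le1/2$, it follows that
$$\sum_\omega a^{|\omega|}(\mathrm E_xH_\omega(z))^2\le e^{CNa^3}.$$
For $1\le j\le N$, take $a=\frac12(j/N)^{1/3}$. Then $\mathrm E_xP(z)^2\le C^j(N/j)^{j/3}$, and (25) is at most $(C(j/N)^{1/6})^j$ with $C=C(C_0,\eta)$. Hypercontractivity and summation over $j\le2D$ prove (24) for small $c_1$.

### C. Nonexistence of a Certificate

Put $\varepsilon=\sqrt\eta$ and
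$$F_G(x)=\frac{\|z\|^2}N-\frac{\|G^{\rm T}z\|^2}{N^2}+\varphi_1^2+\varphi_2^2,\qquad\Psi(G)=\inf_{\tilde{\mathrm E}\in\mathcal K}\tilde{\mathrm E}F_G .$$
W.h.p., $\|G\|^2/N\le1+3\sqrt\eta$. On this event, the quantity in Lemma 4 is at most $\tilde{\mathrm E}F_G+12C_0^2\sqrt\eta$. So it suffices to show that $\Psi(G)<2\varepsilon$ w.h.p.

Suppose instead that $\Pr(\Psi\ge2\varepsilon)$ stays bounded away from zero along some sequence of admissible choices. The matrix $\tilde{\mathrm E}zz^{\rm T}$ is positive semidefinite with trace at most $C_0^2N$. Hence $\Psi$ is $C/\sqrt N$-Lipschitz on $\{\|G\|\le4\sqrt N\}$. By Gaussian isoperimetry, the event $\mathcal E=\{\Psi\ge\varepsilon\}$ has probability at least $1-e^{-cN}$.

On $\mathcal E$, use (23) to write $F_G(x)-\varepsilon=\mathrm{tr}(Q(G)S_x)$ with $\mathrm{tr}\,Q(G)\le C$. Choosing the solution of least Frobenius norm makes $Q$ measurable. Off $\mathcal E$, put $Q=0$.

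Let $t=\varepsilon/2$. Take $\gamma$ from Theorem 4 and $D$ from (24), and put $Y=\mathrm E_x[S_x\Lambda_x]$. For $g$ of degree at most $D$,
$$\mathrm E[g^{\rm T}Yg]=\mathrm E_{\rm planted}[g(G)^{\rm T}S_x\,g(G)]\ge0 .$$
Also $\|Y\|_\gamma\le2(R+1)$ by (24). Theorem 4, applied to $Q/C$, gives
$$\mathrm E\,\mathrm{tr}(Q\,T_tY)\ge-C(R+1)e^{-c'N/\log^2N}=-o(1), \tag{26}$$
provided the constant in the size bound is smaller than $c'$.

On the other hand,
$$\mathrm E\,\mathrm{tr}(Q\,T_tY)=\mathrm E_G\mathrm E_x\big[1_{\mathcal E}\,(F_G(x)-\varepsilon)\,T_t\Lambda_x(G)\big].$$
The function $F_G(x)-\varepsilon$ is a sum of $N^2+1$ bounded functions of $x$, with coefficients bounded in $L^4(G)$. By (24) and Hölder's inequality, removing $1_{\mathcal E}$ changes the value by at most $CN^2e^{-cN/4}$.

Without the indicator, the value is $\mathrm E_{\rm planted}[T_tF_G(x)]-\varepsilon$, since $F_G$ is quadratic in $G$. Under the planted law,
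$$T_t\|G^{\rm T}z\|^2\ge e^{-t}(u^{\rm T}G^{\rm T}z)^2=e^{-t}\|z\|^4 .$$
Moreover $\mathrm E\|z\|^2=N$, $\mathrm E\|z\|^4\ge N^2$ and $\mathrm E\varphi_i^2=O(1/N)$. Hence
$$\mathrm E\,\mathrm{tr}(Q\,T_tY)\le1-e^{-t}-\varepsilon+o(1)\le-\varepsilon/2+o(1),$$
which contradicts (26). ∎

## Appendix E: Proof of Lemma 5

The process $\mathrm E[f(U,W_1)\mid U,W_q]$ is a martingale in $q$. Its second moment is nondecreasing and at most $1-\nu^2$. This proves the first assertion by induction. If $q_1=0$, all iterates vanish asymptotically and the rest is immediate.

Gaussian integration by parts and (13) give $\mathrm E\,\partial_gf_t(U,W_{q_t})=\sqrt\Delta$. Thus (14) is approximate message passing with denoisers $f_t(u,\sqrt\Delta\,\cdot)$ and limiting Onsager coefficient one.

We apply the state evolution theorem [25], in its joint form with deterministic Onsager coefficients [29]. It states that the empirical law of $(u_n,g_n^1,\dots,g_n^t)$ converges to that of $(U,G_1,\dots,G_t)$. The $G_s$ are jointly Gaussian, centered, and independent of $U$. With $G_0=0$, they satisfy
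$$\mathrm E[G_{s+1}G_{t+1}]=\lim\frac{(a^s)^{\rm T}a^t}N=\nu^2+\mathrm E[f_s(U,G_s)f_t(U,G_t)].$$

By induction and the martingale property, the right side is $q_{\min(s,t)+1}$. So $(G_t)$ has the law of $(W_{q_t})$. Finally, $w'-Ax^t=a^t-a^{t-1}$, whose squared norm divided by $N$ tends to $q_{t+1}-q_t$. ∎

## Appendix F: Proof of Theorem 3

### A. Comparison with Bayes Optimal DAMP

The expression in (3) tends to zero as $\sigma\to0$ and as $\sigma\to\infty$, so it has a maximizer $\sigma$. Put $Y=X+\sigma Z$. Let $\mu$ be the posterior law of $X$ given $Y$, with mean $m(Y)$.

Then $\mathrm E\mu=p$, so the cost is zero for every $J$. We have $\mathrm Eh^2=\mathrm Ev$, and $m'=v/\sigma^2$ gives $\mathrm E[Zh]=\mathrm Ev/\sigma$. Hence the first ratio in (5) equals $\Delta^{\rm B}$.

The derivative of $\mathrm Ev$ with respect to $\sigma^{-2}$ is $-\mathrm Ev^2$ [30]. Stationarity and Hölder's inequality give
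$$\Delta^{\rm B}=\frac{(\mathrm Ev)^2}{\mathrm Ev^2}<\frac{(\mathrm E\sqrt v)^2}{\mathrm Ev}.$$
The inequality is strict because $v$ is positive and not constant.

Since $Y-m(Y)$ is not constant, there is a bounded, compactly supported $\varphi$ with
$$\mathrm E\varphi(Y)=0,\qquad\mathrm E[\varphi(Y)(Y-m(Y))]>0 .$$
Move mass $\varepsilon\varphi(Y)$ from $r_1$ to $r_L$. For small $\varepsilon>0$, this gives a profile with $\mathrm E\mu=p$ whose second ratio still exceeds $\Delta^{\rm B}$.

The first ratio is always at least $(2\sigma\,\mathrm E[Zh]-\mathrm Eh^2)/\sigma^2$. At $\varepsilon=0$, this lower bound equals $\Delta^{\rm B}$ and has derivative
$$2\sigma^{-2}(r_L-r_1)\,\mathrm E[\varphi(Y)(Y-m(Y))]>0 .$$
So a single profile, admissible for every $J$, has both ratios above $\Delta^{\rm B}$.

### B. Comparison with Soft Thresholding DAMP

Let $Q$ minimize (2). On $\{X=r_\ell\}$, let $\pi$ be the projection of $Z$ onto $[Q_\ell,Q_{\ell+1}]$, and put
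$$e=Z-\pi,\qquad\omega=\min\{\pi-Q_\ell,\ Q_{\ell+1}-\pi\}.$$
Optimality under rescaling of $Q$ gives $\mathrm E[e\pi]=0$. By integration by parts,
$$\Delta^{\rm S}=\mathrm Ee^2=\mathrm E[eZ]=\Pr(e\ne0).$$

Convexity gives $J^{\rm opt}(r)-J^{\rm opt}(X)\ge\pi(r-X)+\omega|r-X|$. Put $\tau=\sum_r\mu(r)|r-X|$. Every admissible profile then satisfies
$$\mathrm E[Zh]\le\mathrm E[eh]-\mathrm E[\omega\tau]. \tag{27}$$

Suppose a sequence of admissible profiles has both ratios at least $\Delta^{\rm S}-o(1)$. We may realize them on one probability space and assume $\mathrm E[Zh]\ge0$. With $\lambda=\|h\|_2$, inequality (27) forces
$$h/\lambda\to e/\|e\|_2\ \text{ in }L^2,\qquad\mathrm E[\omega\tau]=o(\lambda).$$
Since $h$ is bounded and $e$ is unbounded, $\lambda\to0$. Pointwise,
$$c\tau-h^2\le v\le C\tau,\qquad\tau\ge|h|, \tag{28}$$
so $\mathrm Ev\ge c\lambda$ eventually.

On $\{e=0\}$ we have $\omega>0$ almost surely. Therefore $s=\sqrt{v/\mathrm Ev}$ tends to zero in probability there. As $\mathrm Es^2=1$, we get $\mathrm E[s;e=0]\to0$. The second ratio now gives
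$$\mathrm E[s;e\ne0]\ge\sqrt{\Pr(e\ne0)}-o(1).$$
By near-equality in the Cauchy–Schwarz inequality, $v/\mathrm Ev\to1/\Delta^{\rm S}$ in probability on $\{e\ne0\}$.

On $\{X=r_1\}$, however, $\tau=h$ and $e=(Z-Q_2)_+$. By (28), $v/\lambda$ lies between $ce-o(1)$ and $Ce+o(1)$ in probability there. The variable $e$ takes arbitrarily small positive values and arbitrarily large values, each with positive probability. So $v/\mathrm Ev$ cannot converge to a positive constant on $\{X=r_1,\ e>0\}$. This contradiction proves $\Delta^{\rm SDP}(J^{\rm opt})<\Delta^{\rm S}$. ∎
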